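# Neighbor Explosion in Time: The Price of Moving Averages in Sampling-Based GNN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Compositional Optimization (SCO) algorithms train Graph Neural Networks (GNNs) by keeping a moving average at every layer and backpropagating through the newest samples only. When the averaging length is fixed, their convergence bounds contain an error term that does not vanish. We ask what it costs for such an algorithm, at depth $T$, to be a gradient method for any function at all. The question has consequences: SCGD, its sparse variant SpSC and its corrected variant SCSC diverge almost surely on a linear GNN with two weights, even from a global minimizer. We show that every linear averaging scheme either follows the gradient of its own forward loss or can be made to follow an arbitrary vector field. If a scheme of the first kind averages $t$ samples per layer and evaluates $r$ per iteration, its input samples have mean age at least $t^T/(e\,r^{T-1})-1$. Dilated windows attain this bound up to a constant factor. Finally, we show that backpropagating along a random path through the buffer avoids the exponential cost and removes the error term for the forward loss.

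## 1 Introduction

GNNs on large graphs are usually trained with sampled neighbors. Drawing $t$ neighbors for every node (Hamilton et al., 2017) expands a $T$-layer network into a tree with $t^T$ leaves, which is known as neighbor explosion. Layer-wise sampling avoids the tree (Zou et al., 2019), but its gradients are biased. SCO algorithms reduce this bias by averaging the output of each layer over past iterations (Yang et al., 2019; Cong et al., 2021). SpSC (Anonymous) keeps these averages in a buffer of fixed size.

The theory of SCO algorithms lets the averaging length grow with the number of iterations. In practice it stays bounded, and the theory then guarantees only approximate stationarity. Plain sampled training is also biased, but it is exactly SGD on the expected sampled loss. One might expect moving averages to give SGD on a more accurate loss.

We show that this expectation fails, and we determine the price of meeting it. If an averaging scheme is a gradient method, the newest sample must be statistically indistinguishable from the older ones. When each sample is used in one iteration only, this forces the stored computation to branch like the tree that layer-wise sampling was meant to avoid. Its leaves arrive one per iteration, so neighbor explosion returns as staleness.

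We first prove that the standard algorithms diverge on a very small network (Theorem 1). We then characterize the schemes that are gradient methods, allowing random weights and correction terms (Theorem 2). Our main result is a tight trade-off between their computation and their staleness (Theorem 3). Last, we change the backward pass and obtain a gradient method whose staleness is linear in the depth (Theorem 4).

## 2 Background and Motivation

### 2.1 Sampled GNN Computation

A *problem* consists of maps $f^{(l)}_\xi(y,\theta)$ for $1\le l\le T+1$. Here $\theta$ collects the weights, $y$ is the output of the previous layer, and the seed $\xi$, uniform on $[0,1]$, determines the sampled neighbors. The first map has no argument $y$, and the last is a scalar loss. The objective is defined by

$$z^{(l)}(\theta)=\mathbb E_\xi f^{(l)}_\xi(z^{(l-1)}(\theta),\theta),\qquad F=z^{(T+1)}.\tag{1}$$

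A problem is *smooth* if its maps are Borel in $\xi$ and smooth in $(y,\theta)$, with values and derivatives locally bounded uniformly in $\xi$.

Given a seed $\xi_l$ and an input $y^{(l-1)}$ for each layer, backpropagation returns $G=(J^{(T+1)})^\top$, where

$$J^{(0)}=0,\qquad J^{(l)}=\partial_\theta f^{(l)}_{\xi_l}(y^{(l-1)},\theta)+\partial_y f^{(l)}_{\xi_l}(y^{(l-1)},\theta)\,J^{(l-1)}.\tag{2}$$

### 2.2 Training with Moving Averages

Iteration $k$ draws an independent seed $\xi_{l,k}$ for every layer. Given probability vectors $c^{(l)}$, it computes

$$y^{(l)}_k=\sum_{j\ge0}c^{(l)}_j\,f^{(l)}_{\xi_{l,k-j}}\big(y^{(l-1)}_{k-j},\theta_{k-j}\big),\qquad 1\le l\le T.\tag{3}$$

It then sets $\theta_{k+1}=\theta_k-\alpha_kG_k$, where $G_k$ is (2) at the current seeds and averages.

SCGD (Wang et al., 2017; Yang et al., 2019) uses $c^{(l)}_j=\beta(1-\beta)^j$ with $0<\beta<1$. SpSC also discards nodes that have not been sampled recently, so it agrees with SCGD on nodes sampled in every iteration. SCSC (Chen et al., 2020) replaces (3) by

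$$y^{(l)}_k=(1-\beta)\big[y^{(l)}_{k-1}-f^{(l)}_{\xi_{l,k}}(y^{(l-1)}_{k-1},\theta_{k-1})\big]+f^{(l)}_{\xi_{l,k}}(y^{(l-1)}_k,\theta_k).\tag{4}$$

### 2.3 Divergence Issue with a Linear GNN

Consider a directed path whose first node has two in-neighbors, with features $1/2$ and $3/2$. Layer 1 samples one feature $x$ uniformly and outputs $wx$. Layers $2,\dots,T$ pass the value along the path unchanged, and the loss is $\frac12(ay-1)^2$. Thus $\theta=(a,w)$ and $F=\frac12(aw-1)^2$. Every path node is used in every iteration, so SpSC equals SCGD for any buffer size.

Let $u=c^{(1)}*\dots*c^{(T)}$. Training becomes

$$y_k=\sum_ju_jw_{k-j}x_{k-j},\qquad (a_{k+1},w_{k+1})=(a_k,w_k)-\alpha_k(a_ky_k-1)\,(y_k,\;a_kx_k).\tag{5}$$

We start at the minimizer $a_0=w_0=1$ with exact averages, that is, $w_k=x_k=1$ for $k<0$.

**Theorem 1.** *Let $u$ have an exponentially decaying tail, and put $\kappa=u_0-\sum_ju_j^2$. Let $\alpha_k$ be nonincreasing, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2$ sufficiently small in terms of $u$. Then $a_kw_k\in[1/4,4]$ for all $k$, and almost surely*

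$$a_K^2-w_K^2=\frac\kappa2\sum_{k<K}\alpha_k(a_kw_k)^2+o\Big(\sum_{k<K}\alpha_k\Big).\tag{6}$$

*In particular, $\|\theta_k\|\to\infty$ if $\kappa\ne0$. If $\kappa=0$ and $u$ has finite support, the iterates are almost surely bounded. For SCSC, the bound on $a_kw_k$ and (6) hold with $\kappa=\beta(1-\beta)/(2-\beta)>0$.*

Since $\operatorname{tr}\nabla^2F=\|\theta\|^2$, the curvature diverges with the weights. Plain sampled SGD has $u_0=1$ and stays bounded. Analyses that assume globally bounded gradients do not cover this network.

The condition $\kappa=0$ is expensive at large depth. A probability vector $u$ on $\{0,1,\dots\}$ with mean $A$ and Shannon entropy $H(u)$ satisfies

$$-\log\sum_ju_j^2\le H(u)\le1+\log(1+A).\tag{7}$$

The first inequality is Jensen's, and the second holds because the geometric law maximizes entropy for a given mean. Hence $\kappa=0$ requires $1+A\ge e^{-1}\prod_l1/c^{(l)}_0$. For SCGD we have $1+A\le T/\beta$, so it diverges whenever $eT\beta^{T-1}<1$. It also diverges for $T=1$, where $\kappa>0$. The variant that backpropagates at the previous iteration's averages has $u_0=0$ and always diverges.

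## 3 The Staleness of Gradient Schemes

Random weights, correction terms or re-evaluation of old samples might seem to offer a cheaper remedy. We now treat all of these together. As in the ODE method of stochastic approximation, we freeze $\theta$ and study the expected update at one iteration, numbered $0$.

**Definition 1.** A *level-$l$ estimate* is a countable sum of evaluations

$$y=\sum_i c_i\,f^{(l)}_{\xi_{l,k_i}}(y_i,\theta),\qquad k_i\le0,\qquad\sum_i|c_i|\le B,\tag{8}$$

where the $y_i$ are level-$(l-1)$ estimates and $B$ is a fixed constant. The terms and their real coefficients may be random and may depend on the seeds, but not on the maps or on $\theta$. A *scheme* specifies estimates $y^{(1)},\dots,y^{(T)}$ and computes $G$ by (2) at these estimates and the newest seeds $\xi_{l,0}$. Its *mean field* and *forward loss* are

$$v(\theta)=\mathbb E\,G,\qquad\Phi(\theta)=\mathbb E f^{(T+1)}_{\xi_{T+1,0}}(y^{(T)},\theta).$$

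It is a *gradient scheme* if, on every smooth problem, $v$ is the gradient of some function.

Both (3) and (4) define schemes. We measure a scheme by three quantities.

- Its **width** $r$ bounds the number of distinct seeds that each layer evaluates in iteration $0$. A seed may be evaluated at any number of inputs, so SCGD and SCSC have $r=1$.
- Its **effective sample size** at layer $l$ is $t_l=1/\mathbb E\sum_jW_{l,j}^2$, where $W_{l,j}$ is the total coefficient of the seed $\xi_{l,-j}$ in $y^{(l)}$.
- Its **staleness** is $A=\mathbb E\sum_jj|U_j|$, where $U_j$ is the coefficient of $f^{(1)}_{\xi_{1,-j}}$ in $y^{(T)}$ when layers $2,\dots,T$ are identities.

To state the characterization, we record what an estimate contains while forgetting when it was computed. Let $X_1=[0,1]$. Let $M_l$ be the signed measures on $X_l$ of total variation at most $B$, with the weak\* topology, and let $X_{l+1}=[0,1]\times M_l$. These spaces are compact and metrizable.

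The *record* of (8) is $\sum_ic_i\delta_{(\xi_{l,k_i},\mu_i)}\in M_l$, where $\mu_i$ is the record of $y_i$ and is omitted for $l=1$. For a given problem, the record and $\theta$ determine the value of the estimate. Write $\mu^{(l)}$ for the record of $y^{(l)}$. The backward pass then uses the points

$$\rho_1=\xi_{1,0},\qquad\rho_{l+1}=(\xi_{l+1,0},\mu^{(l)})\in X_{l+1}.$$

**Definition 2.** A scheme is *size-biased* if, for every $l\le T$, the conditional law of $\rho_l$ given $\rho_{l+1},\dots,\rho_{T+1}$ is $\mu^{(l)}$.

In words, the evaluation used by the backward pass looks like a term of the average drawn according to its weight.

**Theorem 2.** *A size-biased scheme has $v=\nabla\Phi$ on every smooth problem. For any other scheme, any smooth function $F_0$ and any smooth vector field $v_0$ on $\mathbb R^d$, there is a smooth problem with $F=F_0$ and $v=v_0$.*

Thus the gradient schemes are exactly the size-biased ones. The mean field of any other scheme can have periodic orbits even when $F$ is strongly convex. The constants of these problems depend on the scheme, so this is consistent with bounds whose error vanishes as $\beta\to0$.

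**Theorem 3.** *Every gradient scheme of width $r$ satisfies*

$$1+A\ \ge\ \frac Qe,\qquad\text{where}\quad Q=\frac{t_1t_2\cdots t_T}{r^{T-1}}.\tag{9}$$

*Conversely, for any positive multiples $t_1,\dots,t_T$ of $r$, there is a gradient scheme of width $r$ with these effective sample sizes and $1+A=(Q+1)/2$.*

The matching scheme uses dilated windows. With $m_l=t_l/r$ and $d_l=rm_1\cdots m_{l-1}$, it computes

$$h^{(l)}_k=\frac1r\sum_{i<r}f^{(l)}_{\xi_{l,k-i}}(y^{(l-1)}_k,\theta_k),\qquad y^{(l)}_k=\frac1{m_l}\sum_{j<m_l}h^{(l)}_{k-jd_l}.\tag{10}$$

Take all $t_l=t$. At $r=t$, every layer recomputes a mini-batch and the optimal staleness has order $t$. At $r=1$, it has order $t^T$, whatever correction terms are used. For a given staleness, (9) reads

$$\frac tr\le\Big(\frac{e(1+A)}r\Big)^{1/T}.$$

So if the staleness is subexponential in the depth, the factor that averaging can save over mini-batching tends to one.

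## 4 Implementation with a Replayed Backward Pass

Theorem 3 relies on the backward pass using the newest seeds. Algorithm 1, which we call Replayed Stochastic Compositional gradient descent (ReSC), uses stored seeds instead.

**Algorithm 1: Iteration $k$ of ReSC with window $t$**

1. For $l=1,\dots,T$, compute $h^{(l)}_k=f^{(l)}_{\xi_{l,k}}(y^{(l-1)}_k,\theta_k)$ and $y^{(l)}_k=\frac1t\sum_{j<t}h^{(l)}_{k-j}$. Store the seed, input and output of the evaluation.
2. Set $k_{T+1}=k$. For $l=T,\dots,1$, draw $k_l$ uniformly from $\{k_{l+1}-t+1,\dots,k_{l+1}\}$.
3. Compute $G_k$ by (2) at $\theta_k$, using the seed $\xi_{l,k_l}$ and input $y^{(l-1)}_{k_l}$ in layer $l$.
4. Set $\theta_{k+1}=\theta_k-\alpha G_k$.

The buffer is filled by $T(t-1)$ forward passes at $\theta_0$. After that, an iteration needs one sampled forward pass and one backward pass. The staleness is $T(t-1)/2$. A sampled GNN layer reads and writes only the rows of sampled nodes, so the buffer holds $O(T^2t)$ mini-batches of rows for any graph size.

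**Assumption 1.** *Each $f^{(l)}_\xi$ and its derivative are $L$-Lipschitz in $(y,\theta)$. At every point its variance over $\xi$ is at most $L^2$. The loss is nonnegative.*

**Theorem 4.** *Under Assumption 1, there are $c,C>0$, depending only on $L$ and $T$, with the following property. For $t\ge1$, $K\ge Tt$ and $\alpha\le c/t$, ReSC and its forward loss $\Phi$ satisfy*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(\theta_k)\|^2\le C\Big(\frac{\Phi(\theta_0)}{\alpha K}+\alpha\Big),\qquad\sup_\theta\|\nabla\Phi(\theta)-\nabla F(\theta)\|^2\le\frac Ct.\tag{11}$$

With $\alpha=c/\sqrt K$, the rate for $\Phi$ is $O(1/\sqrt K)$ uniformly over windows $t\le\sqrt K$. Taking $t=\lfloor\sqrt K\rfloor$ recovers the usual rate for $F$. As in earlier analyses, $L$ may depend on the graph and the sampler. ReSC also stays bounded on the network of Section 2.3 (Section 8.1.2).

## 5 Evaluation

We report no experiments. Table 1 evaluates our formulas at $T=3$ and the three values of $\beta$ used in the SpSC experiments. At this depth SCGD has $t_l=(2-\beta)/\beta$ and $\kappa=\beta^3-\beta(1+4q+q^2)/(2-\beta)^5$, where $q=(1-\beta)^2$.

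Table 1: Drift and staleness at equal effective sample size and width one.

| | $\beta=0.2$ | $\beta=0.1$ | $\beta=0.05$ |
|---|---|---|---|
| Effective sample size | 9 | 19 | 39 |
| Drift $\kappa$ of SCGD | −0.034 | −0.019 | −0.0095 |
| Staleness of SCGD | 12 | 27 | 57 |
| Lower bound for gradient schemes | 267 | 2,522 | 21,821 |
| Staleness of dilated windows | 364 | 3,429 | 29,659 |
| Staleness of ReSC | 12 | 27 | 57 |

## 6 Related Work

For multi-level SCO, an $O(1/\sqrt K)$ bound on the squared gradient is known with correction terms (Chen et al., 2020; Balasubramanian et al., 2020) and without them (Shen & Chen, 2022). Jiang et al. (2026) obtain the corresponding optimal complexity with momentum methods, and variance reduction gives a faster rate (Jiang et al., 2022). These results tie the averaging length or batch size to the target accuracy. The SpSC paper is closest to our setting, and it bounds the error caused by a fixed buffer. We do not improve the best rates for $F$. We determine when a fixed scheme has an objective of its own, and we know of no earlier staleness lower bound for this property.

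Gradient flow on homogeneous networks conserves quantities such as $a^2-w^2$ (Du et al., 2018). Theorem 1 measures how moving averages break this law. Ioffe & Szegedy (2015) noticed a related blow-up when gradients ignore normalization statistics. An & Huo (2026) study how a constant-gain accumulator displaces the mean field of an adaptive optimizer.

Definition 2 borrows the idea of a distinguished path in a size-biased tree (Lyons et al., 1995). The pattern in (10) is that of dilated causal convolutions (van den Oord et al., 2016). Unbiased differentiation through random paths or subsets appears in Oktay et al. (2021) and Bronskill et al. (2021), and ReSC applies this idea to the history buffer.

## 7 Conclusion

An averaging scheme that backpropagates through its newest samples can be a gradient method only with staleness of order $t^T/r^{T-1}$, and this order is attainable. The standard algorithms are not gradient methods and diverge on a linear GNN. Replaying a random stored path restores the gradient structure with linear staleness. Our lower bound concerns exact gradient structure, and it does not cover methods that average Jacobians or use them in the forward pass.

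## References

S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026.

Anonymous. SpSC: A fast and provable algorithm for sampling-based GNN training. Manuscript under double-blind review.

K. Balasubramanian, S. Ghadimi, and A. Nguyen. Stochastic multi-level composition optimization algorithms with level-independent convergence rates. arXiv:2008.10526, 2020.

J. Bronskill et al. Memory efficient meta-learning with large images. *NeurIPS*, 2021.

T. Chen, Y. Sun, and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. arXiv:2008.10847, 2020.

W. Cong, M. Ramezani, and M. Mahdavi. On the importance of sampling in learning graph convolutional networks. arXiv:2103.02696, 2021.

S. Du, W. Hu, and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

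W. Hamilton, Z. Ying, and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. *ICML*, 2015.

W. Jiang, B. Wang, Y. Wang, L. Zhang, and T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. arXiv:2202.07530, 2022.

W. Jiang, R. Yan, S. Yang, Y. Wan, L. Zhang, and Z. Li. Optimal momentum methods for stochastic multilevel compositional optimization. arXiv:2610.01572, 2026.

R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.

D. Oktay, N. McGreivy, J. Aduol, A. Beatson, and R. Adams. Randomized automatic differentiation. *ICLR*, 2021.

H. Shen and T. Chen. A single-timescale analysis for stochastic approximation with multiple coupled sequences. arXiv:2206.10414, 2022.

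A. van den Oord et al. WaveNet: A generative model for raw audio. arXiv:1609.03499, 2016.

M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 2017.

S. Yang, M. Wang, and E. X. Fang. Multilevel stochastic gradient methods for nested composition optimization. *SIAM Journal on Optimization*, 2019.

D. Zou et al. Layer-dependent importance sampling for training deep and large graph convolutional networks. *NeurIPS*, 2019.

## 8 Appendix

### 8.1 Proof of Theorem 1

Constants $C$ depend only on $u$. Choose $\lambda\in(0,1)$ with $u_j\le C\lambda^{2j}$, and suppose $\sum\alpha_k^2\le c^2\le1$. Put

$$p_k=a_kw_k,\qquad S_k=a_k^2+w_k^2,\qquad D_k=a_k^2-w_k^2,\qquad\bar x_k=\sum_ju_jx_{k-j}\in[\tfrac12,\tfrac32].$$

Let $\delta_k=\max(|a_{k+1}/a_k-1|,|w_{k+1}/w_k-1|)$, with $\delta_k=0$ for $k<0$.

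#### 8.1.1 Supporting Lemmas

**Lemma 5.** *If $c$ is small enough, then for all $k\ge0$,*

$$a_k,w_k>0,\qquad p_k\in[\tfrac14,4],\qquad y_k/w_k\in[\tfrac13,2],\tag{12}$$

$$\delta_k\le C\alpha_kS_k,\qquad S_k\le C\Big(1+\sum_{s<k}\alpha_s\Big),\qquad|y_k/w_k-\bar x_k|\le C\sum_{i\ge1}\lambda^i\delta_{k-i}.\tag{13}$$

*Proof.* At $k=0$ we have $y_0=\bar x_0$, and (12) holds. Suppose (12) holds up to time $k$. For $s\le k$, (5) gives

$$S_{s+1}\le(1+C\alpha_s^2)S_s+C\alpha_s,\qquad\delta_s\le C\alpha_s(w_s/a_s+a_s/w_s)=C\alpha_sS_s/p_s.$$

These imply the first two bounds in (13). Monotonicity gives $\alpha_s\sum_{i<s}\alpha_i\le c^2$, so $\delta_s\le Cc$. Take $c$ small enough that $\delta_s\le1-\lambda$. Then

$$|w_{k+1-j}/w_{k+1}-1|\le\lambda^{-j}\sum_{i=1}^j\delta_{k+1-i}.$$

Multiplying by $u_jx_{k+1-j}$ and summing proves the last bound in (13) at time $k+1$. For small $c$ that bound is at most $1/6$, so $y_{k+1}/w_{k+1}\in[1/3,2]$.

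For small $c$, both weights also stay positive and $p_{k+1}/p_k\in[3/4,4/3]$. If $p_k<1/2$, then $a_ky_k<1$ and both weights increase. If $p_k>3$, then $a_ky_k>1$ and both decrease. In every case $p_{k+1}\in[1/4,4]$. □

**Lemma 6.** *Let $Z_k$ be bounded, stationary and ergodic, with mean zero. Let $b_k$ be bounded random variables with $b_{k+1}-b_k\to0$. Then $\sum_{k<K}\alpha_kb_kZ_k=o(\sum_{k<K}\alpha_k)$ almost surely.*

*Proof.* Fix $m$. Replacing $Z_k$ by $m^{-1}\sum_{i<m}Z_{k+i}$ changes $K^{-1}\sum_{k<K}b_kZ_k$ by $o(1)$. By the ergodic theorem, the limit superior of its absolute value is at most $\sup_k|b_k|\cdot\mathbb E|m^{-1}\sum_{i<m}Z_i|$. This tends to zero as $m\to\infty$, so $\sum_{k<K}b_kZ_k=o(K)$. Summation by parts finishes the proof, since $\alpha_k$ is nonincreasing and has infinite sum. □

#### 8.1.2 Remaining Steps

Squaring the updates in (5) gives

$$D_{k+1}-D_k=2\alpha_kp_k(p_k\bar x_k-1)(x_k-\bar x_k)+O\big(\alpha_k|y_k/w_k-\bar x_k|+\alpha_k^2S_k\big).\tag{14}$$

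For every $m$, we have $\alpha_k\sum_{s<k}\alpha_s\le\alpha_k\sum_{s<m}\alpha_s+\sum_{s\ge m}\alpha_s^2$. Hence $\alpha_kS_k\to0$. By (13), the error in (14) is $o(\alpha_k)$ and $p_{k+1}-p_k\to0$.

Replacing the $x_k$ with $k<0$ by independent samples makes $(x_k,\bar x_k)$ stationary and ergodic, and changes $\bar x_k$ by $O(\lambda^{2k})$. Since $\operatorname{Var}x_k=1/4$, the stationary sequence satisfies

$$\mathbb E[x_k-\bar x_k]=0,\qquad\mathbb E[\bar x_k(x_k-\bar x_k)]=\kappa/4.\tag{15}$$

Applying Lemma 6 to the centered sequences, with $b_k=p_k$ and $b_k=p_k^2$ respectively, proves (6).

Now let $\kappa=0$ and let $u$ be supported on $\{0,\dots,m\}$. For $k\ge m$, replace $p_k$ by $p_{k-m}$ in the main term of (14). By (13), the total error is then $O(\sum_{i=0}^m\alpha_{k-i}^2S_{k-i})$. By (15), the main term has mean zero given the samples before time $k-m$. Its partial sums therefore split into $m+1$ martingales bounded in $L^2$. As $S_K\le|D_K|+8$, there is an almost surely finite $R$ with

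$$S_K\le R+C\sum_{k<K}\alpha_k^2S_k\quad\text{for all }K.$$

Gronwall's inequality shows that $S_K$ is bounded.

For SCSC, the identity layers in (4) return their input exactly. So $y_k$ is the sum in (5) with $u_j=\beta(1-\beta)^j$, plus

$$\sum_j(1-\beta)^{j+1}(w_{k-j}-w_{k-j-1})x_{k-j}.$$

In the induction of Lemma 5, the $j$-th term divided by $w_k$ has absolute value at most $C\lambda^{j+1}\delta_{k-j-1}$. Thus (13) still holds, and the rest of the proof is unchanged. □

For ReSC, the update of $w$ uses $x_{k-j}$ in place of $x_k$, with $j$ drawn independently from $u$. Lemma 5 is unaffected, and both means in (15) become zero. The boundedness argument therefore applies.

### 8.2 Proof of Theorem 2

#### 8.2.1 Supporting Lemma

Let $\mathcal A_1$ be the polynomials in $\xi$. Let $\mathcal A_{l+1}$ be the functions of $(\xi,\mu)\in X_{l+1}$ that are polynomials in $\xi$ and finitely many integrals $\int\chi\,d\mu$ with $\chi\in\mathcal A_l$.

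**Lemma 7.** *Each $\mathcal A_l$ is dense in $C(X_l)$. Given finitely many functions from $\mathcal A_1,\dots,\mathcal A_{T+1}$, the layers can be given auxiliary coordinates, independent of $\theta$, such that an evaluation of layer $l$ at $\rho\in X_l$ can compute $\chi(\rho)$ for each given $\chi\in\mathcal A_l$.*

*Proof.* If $\mathcal A_l$ is dense, its integrals separate the points of $M_l$. Then $\mathcal A_{l+1}$ separates the points of $X_{l+1}$ and is dense by the Stone–Weierstrass theorem. For the second claim, work downward from layer $T+1$. Whenever layer $l+1$ needs $\int\chi\,d\mu$, add $\chi$ as an output coordinate of layer $l$. By (8), this coordinate of an estimate with record $\mu$ equals $\int\chi\,d\mu$. □

#### 8.2.2 Remaining Steps

Suppose the scheme is size-biased. We claim that

$$\mathbb E[J^{(l)}\mid\rho_{l+1},\dots,\rho_{T+1}]=\frac{d}{d\theta}y^{(l)},\qquad l\le T,$$

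where the derivative is taken with the record fixed. Assume this for $l-1$, which is vacuous when $l=1$. By (2), $\mathbb E[J^{(l)}\mid\rho_l,\dots,\rho_{T+1}]$ is the total derivative of the evaluation of layer $l$ at $\rho_l$. Integrating over the conditional law $\mu^{(l)}$ of $\rho_l$ proves the claim. The first of these two steps, applied at $l=T+1$, gives $v=\nabla\Phi$.

Suppose now that the scheme is not size-biased. Products of continuous functions determine signed measures on a product of compact metric spaces. So there are $l\le T$ and continuous $\varphi,\psi_{l+1},\dots,\psi_{T+1}$ such that, with $\Psi=\prod_{m>l}\psi_m(\rho_m)$,

$$P:=\mathbb E[\varphi(\rho_l)\Psi]\ \ne\ P':=\mathbb E\Big[\Psi\int\varphi\,d\mu^{(l)}\Big].$$

By Lemma 7, we may take $\varphi\in\mathcal A_l$ and $\psi_m\in\mathcal A_m$, and compute them with auxiliary coordinates.

Given smooth scalar functions $a(\theta)$ and $b(\theta)$, define a problem $[a,b]$ with one further coordinate, whose input value we call $s$:

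- layer $l$ outputs $a(\theta)\varphi$;
- layer $l+1$ outputs $b(\theta)\psi_{l+1}s$;
- each later layer $m$ outputs $\psi_ms$.

The output of layer $T+1$ is the loss. By (1), the objective is $\gamma ab$ for a constant $\gamma$ independent of $a$ and $b$. The auxiliary coordinates have $J=0$, so (2) gives

$$v=P\,b\nabla a+P'\,a\nabla b.$$

Running problems in parallel and taking a linear combination of their losses combines their objectives and mean fields in the same way. Hence $\{a,b\}:=[a,b]-[b,a]$ has objective zero and mean field $(P-P')(b\nabla a-a\nabla b)$.

Let $\theta^i$ and $v_0^i$ denote coordinates. By the product rule, $\{\theta^i,v_0^i\}+\{\theta^iv_0^i,1\}$ has mean field $2(P-P')v_0^i\nabla\theta^i$. Summing over $i$ and rescaling gives objective zero and mean field $v_0$. Finally, apply this construction to $v_0-\nabla F_0$ and add $F_0(\theta)$ to the loss. □

### 8.3 Proof of Theorem 3

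**Lower bound.** Taking $v_0$ to be a planar rotation field in Theorem 2 shows that a gradient scheme is size-biased. Conditionally on $\rho_{T+1}$, the sequence $\rho_T,\dots,\rho_1$ is therefore a Markov chain on a countable set. Each step selects an atom of the current record according to its weight.

Let $s_l=\xi_{l,0}$ be the seed in $\rho_l$. All seeds are almost surely distinct. Every conditional law below is discrete, and $H(\cdot\mid\cdot)$ denotes its expected Shannon entropy.

Given $\rho_{l+1},\dots,\rho_{T+1}$, the law of $s_l$ has masses $W_{l,j}$. By (7) and Jensen's inequality,

$$H(s_l\mid\rho_{l+1},\dots,\rho_{T+1})\ge-\mathbb E\log\sum_jW_{l,j}^2\ge\log t_l.$$

Conditioning on less can only increase entropy, so the chain rule gives

$$H(s_1,\dots,s_T\mid\rho_{T+1})=\sum_lH(s_l\mid s_{l+1},\dots,s_T,\rho_{T+1})\ge\sum_l\log t_l.\tag{16}$$

Given $\rho_{T+1}$, the law of $s_1$ has masses $U_j$, because both are obtained by multiplying weights along descending chains and summing. By (7) and concavity of the logarithm,

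$$H(s_1\mid\rho_{T+1})\le1+\log(1+A).\tag{17}$$

Given $s_1$ and $\rho_{T+1}$, the law of $(s_2,\dots,s_T)$ is supported on the seed sequences of descending chains that end at $s_1$. The realized $s_1$ was drawn in iteration $0$. Every evaluation on such a chain involves it, and so was performed in iteration $0$. Each layer evaluates at most $r$ seeds in that iteration. The support thus has at most $r^{T-1}$ elements almost surely, and

$$H(s_2,\dots,s_T\mid s_1,\rho_{T+1})\le(T-1)\log r.\tag{18}$$

The left sides of (17) and (18) add up to the left side of (16). This proves (9).

**Upper bound.** Scheme (10) has width $r$. Expanding $y^{(T)}_0$ gives a tree in which a level-$l$ vertex has $m_l$ children, and each edge to a child carries $r$ seeds of layer $l$. These seeds have ages

$$i+\sum_{n=l}^Tj_nd_n,\qquad0\le i<r,\quad0\le j_n<m_n.$$

The ages are distinct, by uniqueness of mixed-radix expansions. So all seeds in the tree are independent, and layer $l$ has effective sample size $t_l$.

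Consider the vertex $y^{(l)}_0$. Permuting its outgoing edges together with their subtrees, or permuting the seeds on one such edge, preserves the joint law of the seeds. These permutations fix $\rho_{l+1},\dots,\rho_{T+1}$ and act transitively on the $t_l$ evaluations in $y^{(l)}_0$. Thus $\rho_l$ is conditionally uniform on those evaluations, and the scheme is size-biased. Finally, $U$ is uniform on $\{0,\dots,Q-1\}$, so $A=(Q-1)/2$. □

### 8.4 Proof of Theorem 4

Constants $C$ depend only on $L$ and $T$. Write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$ and $\tau=T(t-1)+1$. Let $Y^{(l)}_k(\theta)$ and $\Gamma_k(\theta)$ be the averages and the direction in Algorithm 1 when all iterates are frozen at $\theta$. They use only seeds from iterations $k-\tau+1,\dots,k$.

By Assumption 1, $\Gamma_k$ is bounded by $C$ and is $C$-Lipschitz. Averaging (2) over the random path gives the chain rule for the frozen forward pass. Hence $\mathbb E\Gamma_k(\theta)=\nabla\Phi(\theta)$, and $\nabla\Phi$ is $C$-Lipschitz.

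#### 8.4.1 Supporting Lemma

**Lemma 8.** *For fixed $\theta$ and any set $I$ of at most $\tau$ iterations,*

$$\|\nabla\Phi(\theta)-\nabla F(\theta)\|\le\frac C{\sqrt t},\qquad\Big\|\sum_{k\in I}\big(\Gamma_k(\theta)-\nabla\Phi(\theta)\big)\Big\|_2\le C\sqrt\tau.$$

*Proof.* Replacing each input by $z^{(l-1)}$ leaves an average of $t$ independent terms with mean $z^{(l)}$. By stationarity,

$$\|Y^{(l)}_k-z^{(l)}\|_2\le L\|Y^{(l-1)}_k-z^{(l-1)}\|_2+L/\sqrt t\le C/\sqrt t.$$

Let $\widehat\Gamma_k$ use the same path as $\Gamma_k$, with the exact inputs $z^{(l)}$. Then $\|\Gamma_k-\widehat\Gamma_k\|_2\le C/\sqrt t$. Given the path, $\widehat\Gamma_k$ has mean $\nabla F$, since its layers use independent seeds. This proves the first bound.

The paths of two different iterations share a seed with probability at most $T/t$. Given paths that share no seed, the two values of $\widehat\Gamma$ are independent. Therefore

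$$\Big\|\sum_{k\in I}(\widehat\Gamma_k-\nabla F)\Big\|_2^2\le C\tau+C\tau^2T/t\le C\tau.$$

Replacing $\widehat\Gamma_k$ by $\Gamma_k$ and $\nabla F$ by $\nabla\Phi$ changes the norm by at most $C\tau/\sqrt t\le C\sqrt\tau$. □

#### 8.4.2 Remaining Steps

Divide time into $N=\lceil K/\tau\rceil$ blocks of length $\tau$, and set $\theta_k=\theta_0$ for $k<0$. Define

$$\eta=\alpha\tau,\qquad g_b=\|\nabla\Phi(\theta_{b\tau})\|_2,\qquad\Delta_b=\max_{0\le n\le\tau}\|\theta_{b\tau+n}-\theta_{b\tau}\|_2,\qquad E_b=\Delta_{b-1}+\Delta_b.$$

The point $\bar\theta_b=\theta_{(b-1)\tau}$ is independent of the functions $\Gamma_k$ in block $b$. For such $k$, all iterates entering $G_k$ lie within $L^2$ distance $E_b$ of $\bar\theta_b$. The path is drawn independently of these iterates and the seeds. Applying the Lipschitz bounds layer by layer gives $\|G_k-\Gamma_k(\bar\theta_b)\|_2\le CE_b$. So for $n\le\tau$,

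$$\theta_{b\tau+n}-\theta_{b\tau}=-\alpha\big(n\nabla\Phi(\theta_{b\tau})+Z_{b,n}+R_{b,n}\big),$$

where $Z_{b,n}$ sums $\Gamma_k(\bar\theta_b)-\nabla\Phi(\bar\theta_b)$ over the first $n$ iterations of the block, and $\|R_{b,n}\|_2\le C\tau E_b$. We have $\mathbb E[Z_{b,n}\mid\bar\theta_b]=0$, and Lemma 8 gives $\|Z_{b,n}\|_2\le C\sqrt\tau$.

It follows that $\Delta_b\le C\eta(g_b+\tau^{-1/2}+E_b)$. Since $\Delta_{-1}=0$ and $\eta\le cT$, for small $c$ we obtain

$$\sum_{b<N}E_b^2\le C\eta^2\sum_{b<N}(g_b^2+1/\tau).\tag{19}$$

Now use the smoothness of $\Phi$, the identity $\mathbb E\langle\nabla\Phi(\bar\theta_b),Z_{b,\tau}\rangle=0$, and the bound $\|\nabla\Phi(\theta_{b\tau})-\nabla\Phi(\bar\theta_b)\|_2\le CE_b$. They give

$$\mathbb E\Phi(\theta_{(b+1)\tau})-\mathbb E\Phi(\theta_{b\tau})\le-\eta g_b^2+C\eta E_b(g_b+\tau^{-1/2})+CE_b^2.$$

Summing over $b$, and using (19), the Cauchy–Schwarz inequality and $\Phi\ge0$, yields

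$$\eta\sum_bg_b^2\le\Phi(\theta_0)+C\eta^2\sum_b(g_b^2+1/\tau).$$

For small $c$ this implies $N^{-1}\sum_bg_b^2\le2\Phi(\theta_0)/(\alpha K)+C\alpha$. Every $k$ in block $b$ satisfies $\mathbb E\|\nabla\Phi(\theta_k)\|^2\le2g_b^2+CE_b^2$. Together with (19) and $N\tau\le2K$, this proves the first bound in (11). The second is in Lemma 8. □
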